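# Waiting is Knowing: The Exact Limit of Learning Long-term User Engagement

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This work determines how much long-term user engagement a recommender system can secure when nothing is known about how long users take to return. Users arrive steadily during a period of length $T$, and each recommendation affects both a click and the time of the next visit. A user who has left looks the same as a user who is late. We prove that, after a pilot phase of length $L\le T$, the largest fraction of the best fixed policy's clicks that can be guaranteed in a large population is exactly $2T/(3T-L)$. Without a pilot phase it is two thirds. The guarantee needs no tail bound, parametric form or surrogate metric. It is attained by treating every absence longer than the current observation window as a departure, and it rests on a sharp inequality for the longest gap of a renewal process. It also covers self-exciting returns and personalized exponential returns. If cumulative engagement is only assumed to be subadditive, the exact fraction without a pilot phase falls to one half.

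## CCS CONCEPTS

•Information systems → Recommender systems; •Theory of computation → Online learning theory; •Mathematics of computing → Renewal theory

## KEYWORDS

Long-term engagement; censored return time; competitive ratio; renewal process

## 1 INTRODUCTION

A recommendation is valuable both for the click it earns and for the visits it brings later. Wu et al. [22] accordingly proposed that a system should maximize the clicks collected from its users over a given period, while learning how its choices affect their return. They approximated this objective by looking one visit ahead, and they modeled return times as exponential. Whether the objective itself can be optimized without such a model has, to our knowledge, remained open.

The difficulty is that users do not announce their departure. After a month of observation, an item that makes users stay away for two months cannot be told from one that drives them away for good. More traffic does not help, and users continue to arrive while the system waits. An exponential model hides this difficulty, because its early returns determine its late ones. Measured times between human activities are often heavy-tailed [20], and inferring long-term effects from short experiments remains a major concern in industry [18].

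We show that the problem has an exact answer that holds for all return-time distributions. With a period of length $T$ and a pilot phase of length $L$, an agent can collect the fraction

$$\rho=\frac{2}{3-L/T}$$

of the clicks of the best policy in a given class, up to an error that vanishes as the population grows. No larger constant can be guaranteed. Thus two thirds of long-term engagement can always be learned on the fly. The last third is expensive: a guarantee of 90% requires a pilot phase lasting seven ninths of the period.

Our solution fits a renewal equation to the engagement observed so far, and credits only those absences whose length it has had time to observe. A simple doubling argument shows that this keeps one half of the optimum. The sharp constant comes from grouping visit sequences by their third-longest absence on one side of the comparison and by their second-longest on the other. A stability lemma then allows the agent to work from average click curves alone, so it never needs to know which recommendation caused a return.

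## 2 RELATED WORK

Wu et al. [22] analyzed an index that adds the probability of returning within a threshold, suitably weighted, to the click probability. Later bandit models let users abandon the system [3, 23] or disengage temporarily [6]. In their learning protocols, one user's outcome is complete before the next user is served. Bandits whose actions take random time have been studied under bounded durations [10] or moment conditions [7]. In our problem users overlap in time, and an absence may outlast the data.

A second line of work concerns delayed feedback. Manegueu et al. [15] treat censored conversions under a polynomial tail bound, and point out that a long delay can be confused with a low reward. Lancewicki et al. [13] allow arbitrary delays, with regret bounds that depend on their quantiles. In these models the delay postpones information about a reward. Here it also determines the reward, and our ratio is uniform over all delay distributions.

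Long-term outcomes can also be predicted from short observations under added structure. Examples are valid surrogates [2], an observed Markov state [19], a Gaussian prior fitted to complete past trajectories [24], and complete monotonicity of the curve being extrapolated [5]. We ask what can be guaranteed when the long-term outcome is not identified. Acting on a pessimistic estimate is a standard principle in offline reinforcement learning [11], and renewal functions are classical objects [12]. We know of no earlier form of our renewal inequality (Lemma 3.2) or of the resulting ratio.

## 3 METHODOLOGY

We first formulate the problem and the class of user behaviors. We then give the algorithm, prove its guarantee, and show that the guarantee cannot be improved.

### 3.1 Problem Formulation

Take the period as the unit of time, and write $\ell=L/T\in[0,1]$. User $i$ makes her first visit at time $t_i=i/n$, for each integer $i$ with $-\ell n<i\le n$. Users with $i\le0$ belong to the pilot phase, and their clicks are not counted. At each visit the agent sees a candidate pool, recommends an item, and observes whether it is clicked. It learns of a return only when the return occurs.

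Let $\Pi$ be a finite class of policies for serving one user. Users behave independently, and the law of a user's behavior under a policy does not depend on her identity or arrival time. Her *age* is the time since her first visit. Let $X_\pi(s)$ be her number of clicks up to age $s$ under $\pi$. Define the *click curve* $V_\pi$ and the scale $\sigma$ by

$$V_\pi(s)=\mathbb E X_\pi(s),\qquad \sigma^2=\max\Big\{1,\ \max_{\pi\in\Pi}\mathbb E X_\pi(1)^2\Big\}.$$

Let ALG be the expected number of clicks that the agent collects from users $1,\dots,n$ by time 1. We compare it with the best fixed policy,

$$\mathrm{OPT}=\max_{\pi\in\Pi}\sum_{i=1}^nV_\pi(1-t_i).\tag{1}$$

In the **basic model**, each visit brings an independent pool of $K$ items from an unknown distribution, and a policy maps pools to items. The recommendation produces two responses:

- a click $C\in\{0,1\}$;
- a gap $\Delta\in(0,\infty]$ until the next visit, where $\infty$ means departure.

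Given the pool and the item, $(C,\Delta)$ is independent of the past. Its law is shared by all users and is otherwise arbitrary. We assume that each policy has a positive click probability.

Under a fixed policy the gaps $\Delta_1,\Delta_2,\dots$ are then i.i.d. Put $S_j=\Delta_1+\dots+\Delta_j$ and $M_j=\max_{i\le j}\Delta_i$, with $S_0=M_0=0$. If $r>0$ is the policy's click probability, its click curve is

$$V(s)=r\sum_{j\ge0}P(S_j\le s).\tag{2}$$

We call any function of this form a **renewal curve**. Such a curve is finite, nondecreasing and subadditive, meaning $V(s+s')\le V(s)+V(s')$. Our main theorem assumes only that every $V_\pi$ is a renewal curve. Section 4 shows that this holds well beyond the basic model.

### 3.2 A Pessimistic Online Solution

Curves and the functions convolved with them are zero at negative arguments, and $*$ denotes convolution. The *tail function* of the curve in Eq (2) is $h(z)=P(\Delta>z)/r$. Every nonnegative, nonincreasing, right-continuous $h$ with $0<h(0)<\infty$ is the tail function of a renewal curve.

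For each $s\ge0$, exactly one $j$ satisfies $S_j\le s<S_{j+1}$. This gives the first identity below, and integration gives the second:

$$(h*dV)(s)=1,\qquad (h*V)(s)=s.\tag{3}$$

Write $\|h\|_w=\int_0^wh$. Taking $s=2$ in the second identity yields a classical bound [9],

$$\|h\|_1\,V(1)\le2.\tag{4}$$

Observing users up to age $w$ reveals nothing about gaps longer than $w$. Treating all such gaps as departures gives the *truncated curve*

$$V^{[w]}(s)=r\sum_{j\ge0}P(S_j\le s,\ M_j\le w).\tag{5}$$

It is the renewal curve with tail function $h^{[w]}(z)=h(\min\{z,w\})$, and $V^{[w]}\le V$. It can keep growing after age $w$, because a user may return many times after short gaps.

To estimate $h$, we measure how far a candidate $\tilde h$ is from satisfying Eq (3):

$$\mathrm{res}_w(\tilde h,V)=\sup_{0\le z\le w}\frac{|(\tilde h*V)(z)-z|}{\|\tilde h\|_w}.\tag{6}$$

Minimizing Eq (6) is an infinite-dimensional linear program in the variables $\tilde h/\|\tilde h\|_w$ and $1/\|\tilde h\|_w$. Algorithm 1 gives each new user the policy whose fitted, truncated curve is largest over her remaining time. It does not need to know $\sigma$.

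**Algorithm 1** SeenReturns

**Inputs:** $\Pi,n,\ell$. Set $\delta=(|\Pi|^2/n)^{1/7}$ and $m=\lfloor\delta n/|\Pi|\rfloor$.

1. Take the first $m|\Pi|$ users as test users. Serve $m$ of them with each policy throughout.
2. Serve any other user who arrives before time $3\delta$ with an arbitrary policy.
3. **For** each user who arrives at a time $t\ge3\delta$:
   - Set $w=\min\{t+\ell-\delta,1\}$ and $s=1-t$.
   - For each $\pi$, let $\hat V_\pi$ be the average click curve of its test users on $[0,w]$.
   - Choose a tail function $\tilde h_\pi$ that minimizes $\mathrm{res}_w(\cdot,\hat V_\pi)$ to within $\delta^3$, and let $\tilde V_\pi$ be its renewal curve.
   - Serve this user throughout with a policy that maximizes $\tilde V_\pi^{[w-\delta]}(s-\delta)$.

All test users arrive by time $\delta-\ell$, so they have reached age $w$ by time $t$.

### 3.3 Regret Analysis

Throughout, $O(\cdot)$ hides absolute constants only.

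**Theorem 3.1.** *Suppose that every $V_\pi$ is a renewal curve, and let $\rho=2/(3-\ell)$. Then Algorithm 1 satisfies*

$$\mathrm{ALG}\ \ge\ \rho\,\mathrm{OPT}-O\Big(\sigma n\,\big(|\Pi|^2/n\big)^{1/7}\Big).$$

The proof uses two lemmas. The first bounds the cost of truncation when the curves are known exactly on the observation window.

**Lemma 3.2.** *Every renewal curve $V$ and every $\ell\in[0,1]$ satisfy*

$$\int_0^1V^{[\ell+t]}(1-t)\,dt\ \ge\ \frac{2}{3-\ell}\int_0^1V(1-t)\,dt.$$

*Proof.* Let $\varphi(x)=(1-x)_+$, with $\varphi(\infty)=0$. By Eq (2) and (5), the left and right integrals equal $r\mathcal A$ and $r\mathcal B$, where

$$\mathcal A=\sum_{j\ge0}\mathbb E\,\varphi\big(S_j+(M_j-\ell)_+\big),\qquad \mathcal B=\sum_{j\ge0}\mathbb E\,\varphi(S_j).$$

To break ties, write $\Delta_i=G(\xi_i)$, where $G$ is the quantile function of $\Delta$ and the *marks* $\xi_i$ are independent and uniform on $(0,1)$. Let $q=P(\Delta\le\ell)$, so a gap exceeds $\ell$ exactly when its mark exceeds $q$. If $q=1$, then $\mathcal A=\mathcal B$. Assume therefore that $q<1$.

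For $y\in[q,1)$, let $\mathbb E_y$ denote expectation over the following independent variables. Each of $A_1,\dots,A_4$ is distributed as the sum of the gaps that precede the first mark above $y$. Each of $Z,Z'$ is distributed as a gap whose mark is conditioned to exceed $y$. Put $R_p=A_1+\dots+A_p$. For every $f\ge0$,

$$\sum_{j\ge0}\mathbb E\big[f(S_j);\ \xi_1,\dots,\xi_j\le y\big]=\frac{\mathbb E_yf(A_1)}{1-y},\qquad \mathbb E\big[f(\Delta_1);\ \xi_1>y\big]=(1-y)\,\mathbb E_yf(Z).\tag{7}$$

Both $\mathcal A$ and $\mathcal B$ are integrals over all finite sequences of marks. By Eq (7), a possibly empty run of marks at most $y$ carries weight $1/(1-y)$, and a single mark above $y$ carries weight $1-y$. We use two kinds of groups of sequences.

- A sequence with exactly $p$ marks above $q$ consists of these marks and $p+1$ runs. The group has weight $1/(1-q)$.
- A sequence whose $p$-th largest mark lies in $dy$ consists of that mark, $p-1$ larger marks and $p+1$ runs. The mark $y$ can take any of $p$ positions among the top $p$ marks. The group has weight $p\,(1-y)^{-2}dy$.

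In $\mathcal B$, we group sequences with at least three marks above $q$ by their third-largest mark:

$$\mathcal B=\frac{\mathbb E_q\big[\varphi(R_1)+\varphi(R_2+Z)+\varphi(R_3+Z+Z')\big]}{1-q}+3\int_q^1\frac{\mathbb E_y\,\varphi\big(G(y)+R_4+Z+Z'\big)}{(1-y)^2}\,dy.\tag{8}$$

In $\mathcal A$, we group sequences with at least two marks above $q$ by their second-largest mark. Whenever some mark exceeds $q$, the longest gap is $Z>\ell$. Hence

$$\mathcal A=\frac{\mathbb E_q\big[\varphi(R_1)+\varphi(R_2+2Z-\ell)\big]}{1-q}+2\int_q^1\frac{\mathbb E_y\,\varphi\big(G(y)+R_3+2Z-\ell\big)}{(1-y)^2}\,dy.\tag{9}$$

The function $\varphi$ is convex and nonincreasing, and $\varphi(x+\ell)\le(1-\ell)\varphi(x)$ for $x\ge0$. Let $Y\ge0$ be independent of $(Z,Z')$. Since $Y+Z+Z'$ is the midpoint of $Y+2Z$ and $Y+2Z'$,

$$\mathbb E_y\varphi(Y+Z+Z')\le\mathbb E_y\varphi(Y+2Z)\le(1-\ell)\,\mathbb E_y\varphi(Y+2Z-\ell).\tag{10}$$

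Use $R_4\ge R_3$ and apply Eq (10) with $Y=G(y)+R_3$. The integral term of Eq (8) is then at most $3(1-\ell)/2\le(3-\ell)/2$ times the integral term of Eq (9).

For the remaining terms, $R_2+Z$ is the midpoint of $R_2+\ell$ and $R_2+2Z-\ell$. Together with $R_2\ge R_1$, this gives

$$\varphi(R_2+Z)\le\tfrac{1-\ell}{2}\,\varphi(R_1)+\tfrac12\,\varphi(R_2+2Z-\ell).$$

By $R_3\ge R_2$ and Eq (10),

$$\mathbb E_q\varphi(R_3+Z+Z')\le(1-\ell)\,\mathbb E_q\varphi(R_2+2Z-\ell).$$

Substitute these two bounds into the first term of Eq (8). Both $\mathbb E_q\varphi(R_1)$ and $\mathbb E_q\varphi(R_2+2Z-\ell)$ receive the coefficient $(3-\ell)/2$. Therefore $\mathcal B\le\frac{3-\ell}{2}\mathcal A$. □

The second lemma shows that truncated curves can be recovered stably. Its error does not depend on the lengths of the gaps or on the number of visits.

**Lemma 3.3.** *Let $V,\tilde V$ be renewal curves with tail functions $h,\tilde h$. Suppose that $\mathrm{res}_w(\tilde h,V)\le\eta$ and $0<\delta\le v\le w\le1$. Then, for all $s\le1$,*

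$$V^{[v-\delta]}(s-\delta)\le\tilde V^{[v]}(s)+\frac{64\eta}{\delta^2},\qquad \tilde V^{[v-\delta]}(s-\delta)\le V^{[v]}(s)+\frac{64\eta}{\delta^2}.$$

*Proof.* Let $\iota(z)=z_+$. By Eq (3),

$$(\tilde h-h)*\iota=h*(\tilde h*V-\iota),$$

whose absolute value on $[0,w]$ is at most $\eta\|h\|_w\|\tilde h\|_w$. The triangular probability density on $[0,\delta]$ is

$$\psi(z)=4\delta^{-2}\big[\iota(z)-2\iota(z-\delta/2)+\iota(z-\delta)\big].$$

Consequently,

$$|\tilde h*\psi-h*\psi|\le\gamma:=16\eta\,\delta^{-2}\|h\|_w\|\tilde h\|_w\quad\text{on }[0,w].\tag{11}$$

We claim that, on all of $[0,\infty)$,

$$\tilde h^{[v]}*\psi\ \le\ h^{[v-\delta]}*\psi+\gamma.\tag{12}$$

At $z\le v$, this follows from Eq (11) and $h\le h^{[v-\delta]}$. At $z>v$, monotonicity and $v\ge\delta$ give

$$(\tilde h^{[v]}*\psi)(z)\le(\tilde h*\psi)(v)\le(h*\psi)(v)+\gamma\le h(v-\delta)+\gamma=(h^{[v-\delta]}*\psi)(z)+\gamma.$$

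Now convolve Eq (12) with the positive measure $d\tilde V^{[v]}*dV^{[v-\delta]}$, and apply Eq (3) to each truncated curve. We obtain

$$(\psi*V^{[v-\delta]})(s)\le(\psi*\tilde V^{[v]})(s)+\gamma\,V(1)\tilde V(1).$$

The left side is at least $V^{[v-\delta]}(s-\delta)$. The first term on the right is at most $\tilde V^{[v]}(s)$, and the second is at most $64\eta/\delta^2$ by Eq (4). This proves the first inequality. The second follows in the same way, since Eq (11) is symmetric in $h$ and $\tilde h$. □

*Proof of Theorem 3.1.* Since $\mathrm{OPT}\le\sigma n$, we may assume $\delta\le1/3$. Let $e_\pi=\sup_{s\le1}|\hat V_\pi(s)-V_\pi(s)|$, where the test users' paths are continued to age 1. Put $e=\max_\pi e_\pi$.

We first bound $e$ with standard tools [4, 21]. Let $X_1,\dots,X_m$ be the paths of the test users of $\pi$, and let $\Gamma(s)=\sum_ig_iX_i(s)$ for independent standard Gaussians $g_i$. Gaussian symmetrization gives

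$$\mathbb Ee_\pi\le\frac{\sqrt{2\pi}}{m}\,\mathbb E\sup_{s\le1}|\Gamma(s)|.$$

Condition on the paths and set $a(s)=\sum_iX_i(1)X_i(s)$. For $s\le s'\le1$, the variance of $\Gamma(s')-\Gamma(s)$ is at most $a(s')-a(s)$. Both $\Gamma$ and $a$ vanish at negative ages. The Sudakov–Fernique comparison with Brownian motion therefore gives $\mathbb E\sup|\Gamma|\le2\sqrt{2a(1)/\pi}$, and so $\mathbb Ee_\pi\le4\sigma/\sqrt m$.

Replacing $X_i$ by an independent copy $X_i'$ changes $e_\pi$ by at most $\max\{X_i(1),X_i'(1)\}/m$. The Efron–Stein inequality thus gives $\mathrm{Var}(e_\pi)\le\sigma^2/m$. Since $|\Pi|/m\le2\delta^6$,

$$\mathbb Ee\le\sigma\sqrt{17|\Pi|/m}\le6\sigma\delta^3.\tag{13}$$

Next, fix a user who arrives at $t\ge3\delta$, so that $w\ge2\delta$. The residual in Eq (6) is 1-Lipschitz in its second argument for the supremum norm, and it vanishes at the true pair $(h_\pi,V_\pi)$. Hence every fit satisfies

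$$\mathrm{res}_w(\tilde h_\pi,V_\pi)\le\eta:=2e+\delta^3.$$

Let $\pi_t$ be the chosen policy, and let $\pi^*$ attain OPT. Apply the second inequality of Lemma 3.3 with $v=w$, then the selection rule, then the first inequality with $v=w-\delta$:

$$V_{\pi_t}(s)\ \ge\ \tilde V_{\pi_t}^{[w-\delta]}(s-\delta)-\frac{64\eta}{\delta^2}\ \ge\ \tilde V_{\pi^*}^{[w-\delta]}(s-\delta)-\frac{64\eta}{\delta^2}\ \ge\ V_{\pi^*}^{[w-2\delta]}(s-2\delta)-\frac{128\eta}{\delta^2}.\tag{14}$$

The left side is this user's expected number of clicks given the test data. On the right we may replace $w-2\delta$ by $t+\ell-3\delta$, because truncating at $1-2\delta$ or above has no effect at age $s-2\delta$.

Finally, we sum over users. Write $V=V_{\pi^*}$. An interval of length $D$ in $(0,1]$ contains at least $nD-1$ arrival times, and $1/n\le\delta$. Thus Eq (5) and Lemma 3.2 give

$$\begin{aligned}\sum_{t_i\ge3\delta}V^{[t_i+\ell-3\delta]}(1-t_i-2\delta)&\ge nr\sum_{j\ge0}\mathbb E\big(1-S_j-(M_j-\ell)_+-6\delta\big)_+\\&\ge n\int_0^1V^{[\ell+t]}(1-t)\,dt-6\delta nV(1)\\&\ge\rho\,\mathrm{OPT}-6\delta nV(1).\end{aligned}\tag{15}$$

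The last step also uses $\mathrm{OPT}\le n\int_0^1V$, which holds by monotonicity. Since $V(1)\le\sigma$ and $\mathbb E\eta\le13\sigma\delta^3$, Eq (14) and (15) prove the theorem. □

The middle line of Eq (15) adapts to easy instances. If the best policy has no finite gap longer than $\tau$, truncation affects only the users who arrive before time $\tau-\ell$. In the worst case, however, the ratio $\rho$ cannot be improved, even by an agent that may recommend any item at any visit.

**Theorem 3.4.** *For every $K,n,\ell$ and every agent, there is an instance of the basic model with $|\Pi|=K$ and $\sigma\le2$ on which*

$$\mathrm{ALG}\le\Big(\rho+\frac{1-\rho}{K}\Big)\mathrm{OPT}+1.$$

*Proof.* Use a fixed pool of $K$ items that are always clicked, and let $\Pi$ consist of the constant policies. One item, chosen uniformly at random, produces the gap $(1+\ell)/2$. All other items cause departure.

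No counted user can click three times. Only the $b=\lfloor n(1-\ell)/2\rfloor$ counted users who arrive by time $(1-\ell)/2$ can click twice, so $\mathrm{OPT}=n+b$. Every user arrives after time $-\ell$, so no return has occurred by time $(1-\ell)/2$. Each of these $b$ users therefore receives the special item with probability $1/K$.

For some choice of the special item, it follows that

$$\mathrm{ALG}\le n+b/K=(1-1/K)\,n+\mathrm{OPT}/K.$$

The bound $n\le\rho\,\mathrm{OPT}+1$ completes the proof. □

Letting $n\to\infty$ and then $K\to\infty$ shows that $\rho$ is the exact constant. The instance above has very few visits per user. We next show that linear regret also arises with two items and power-law return times.

**Proposition 3.5.** *Let $\ell=0$ and $n\ge8$. Consider two items that are always clicked. One has gaps distributed as $\Delta$. The other has the same gaps, except that those above $1/2$ become departures. Against the two constant policies, every agent satisfies, for one of the two labelings of the items,*

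$$\mathrm{OPT}-\mathrm{ALG}\ \ge\ \frac{P(1/2<\Delta\le5/8)}{2048\;\mathbb E\min\{\Delta,1/8\}}\ \mathrm{OPT}.$$

*Proof.* Let $V$ be the curve of the first item. Telescope the equation $V(s)=1+\mathbb EV(s-\Delta)$ along each user's visits. Each use of the second item with remaining time $s$ then contributes $\mathbb E[V(s-\Delta);\Delta>1/2]$ to the regret, and uses of the first item contribute nothing.

Consider the visits made up to age $1/8$ by users who arrive by time $1/8$. Their expected number is $\lfloor n/8\rfloor V(1/8)$. The history up to time $1/4$ does not depend on the labeling, so on average half of these visits use the second item. Each has $s\ge3/4$. The regret, averaged over the two labelings, is thus at least

$$\frac n{32}\,V(1/8)^2\,P(1/2<\Delta\le5/8).$$

Subadditivity gives $nV(1/8)\ge\mathrm{OPT}/8$, and Eq (3) gives $V(1/8)\,\mathbb E\min\{\Delta,1/8\}\ge1/8$. □

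Suppose that return times have the tail $(1+z)^{-\alpha}$ in the original time unit, with $0<\alpha<1$. After rescaling, $P(\Delta>z)=(1+Tz)^{-\alpha}$, and the fraction in Proposition 3.5 tends to a positive constant as $T\to\infty$. So for a power law with an unknown cutoff, a longer period does not remove the loss.

## 4 USER MODELS

We now apply the analysis to specific models of user behavior, and determine what remains when the renewal assumption is weakened.

### 4.1 Arbitrary return times

In the basic model, the expected number of clicks that follow any visit is at most $V_\pi(1)$. Hence $\mathbb EX_\pi(1)^2\le V_\pi(1)+2V_\pi(1)^2$. Subadditivity also gives $\mathrm{OPT}\ge(n-1)\max_\pi V_\pi(1)/2$. Theorem 3.1 therefore becomes

$$\mathrm{ALG}\ge\rho\,\mathrm{OPT}-O\Big((|\Pi|^2/n)^{1/7}\,(\mathrm{OPT}+n)\Big),$$

uniformly over all click and return-time distributions.

Contextual policy classes can be exponentially large, so we also give a bound that is logarithmic in $|\Pi|$. It extends to a stronger benchmark. A *switching strategy* picks a policy from $\Pi$ before each visit, using the user's history and the remaining time. Let $V^*(s)$ be the largest expected number of clicks by age $s$ over such strategies, and put $\mathrm{OPT}^*=\sum_{i=1}^nV^*(1-t_i)$.

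**Theorem 4.1.** *In the basic model, suppose that every switching strategy produces at most $N$ expected visits by age 1. There is an agent, which does not know $N$, with*

$$\mathrm{ALG}\ \ge\ \max\Big\{\rho\,\mathrm{OPT},\ \tfrac12\mathrm{OPT}^*\Big\}-O\Big(N^2n\,\big(K\ln(5n|\Pi|)/n\big)^{1/3}\Big).$$

*Proof.* Let $\delta=(K\ln(5n|\Pi|)/n)^{1/3}$. As before, we may assume $\delta\le1/3$. Give a uniformly random item to each of the first $m=\lceil\delta n\rceil$ users on her first visit. For each $\pi$, keep the visits at which this item agrees with $\pi$, as in replay evaluation [14]. These are i.i.d. samples under $\pi$. They give empirical versions $\hat r_\pi,\hat F_\pi$ of its click probability $r_\pi$ and gap distribution function $F_\pi$.

By the Chernoff bound, at least $m/(2K)$ samples are kept, except with probability $e^{-m/(8K)}$. Given that many samples, each of $|\hat r_\pi-r_\pi|$ and $\sup|\hat F_\pi-F_\pi|$ exceeds $\delta$ with probability at most $2e^{-m\delta^2/K}$, by the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities [16]. So all estimates are $\delta$-accurate with probability at least $1-1/n$. We condition on this event, at a cost of at most $N$ clicks.

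For a user who arrives at $t\ge3\delta$, the functions $\hat F_\pi$ are known up to $w=t+\ell-2\delta$. Set $r^-_\pi=(\hat r_\pi-\delta)_+$ and $F_\pi^-(z)=(\hat F_\pi(\min\{z,w\})-\delta)_+$, and solve

$$W(s)=\max_{\pi\in\Pi}\Big\{r_\pi^-+\int_{[0,s]}W(s-z)\,dF^-_\pi(z)\Big\}.\tag{16}$$

Each $F_\pi^-$ consists of finitely many atoms at positive points. Thus Eq (16) is a finite recursion, and its solution is nonnegative and nondecreasing. At each visit of this user, apply the maximizing policy for her remaining time.

Since $W$ is nondecreasing, the integral in Eq (16) is monotone in the distribution function. Raising that function by at most $2\delta$ raises the integral by at most $2\delta W(1)$. We have $r^-_\pi\le r_\pi$ and $F^-_\pi\le F_\pi$, so telescoping along the user's visits shows that she yields at least $W(s)$ expected clicks from remaining time $s$. In particular, $W(1)\le N$.

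In the other direction, every $\pi$ and every $s\in[0,1]$ satisfy

$$r_\pi+\int_{[0,w]}W(s-z)\,dF_\pi(z)\le W(s)+4\delta N.$$

Telescope this along any switching strategy, stopped at its first gap longer than $w$. The strategy collects at most $W(s)+4\delta N^2$ expected clicks by age $s$ before it is stopped. Stopping has no effect up to age $w$. Hence

$$W(1-t)\ge\max\Big\{V_{\pi^*}^{[w]}(1-t),\ V^*(\min\{w,1-t\})\Big\}-4\delta N^2.$$

Summing the first term with Eq (15) gives the bound against OPT. For the second, any nonnegative, nondecreasing, subadditive $V$ satisfies

$$\sum_{t_i\ge3\delta}V(\min\{t_i-2\delta,1-t_i\})\ \ge\ n\int_0^1V(s/2)\,ds-4\delta nV(1)\ \ge\ \frac12\sum_{i=1}^nV(1-t_i)-4\delta nV(1).\tag{17}$$

The first step counts arrival times as in Eq (15), and the second uses $V(s)\le2V(s/2)$. The function $V^*$ is subadditive, as one sees by conditioning on the first visit after a given age. Applying Eq (17) to $V^*$ completes the proof. □

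### 4.2 Self-exciting and personalized returns

**Self-exciting returns.** Point-process models let every past recommendation influence when a user returns [1, 8]. Suppose that a visit served with item $a$ triggers a Poisson process of later visits, with an arbitrary intensity measure $\mu_a$ on $(0,\infty)$ of mass at most one. Pools are i.i.d., and there are no other returns.

Under $\pi$, let $\mu_\pi$ be the average of $\mu_a$ over the recommended item. The visits of generation $j$ have mean measure $\mu_\pi^{*j}$. So $V_\pi$ has the form of Eq (2) with gap law $\mu_\pi$, the missing mass being placed at $\infty$. Theorem 3.1 applies, although the agent never sees which visit triggered which.

**Personalized exponential returns.** In the model of Wu et al. [22], each user has her own click and return parameters, and her gap is exponential given the item. Suppose that these parameters are hidden and i.i.d. across users, that pools are i.i.d., and that $\sigma<\infty$. A user's gaps are now dependent. Nevertheless, the population curve of any policy that maps pools to items is a renewal curve.

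To see this, recall that a Stieltjes function is a finite function on $(0,\infty)$ of the form

$$f(x)=b+\int_{[0,\infty)}\frac{\nu(d\lambda)}{x+\lambda},\qquad b\ge0,\ \nu\ge0.$$

If $f\ne0$ is a Stieltjes function, then so is $1/(xf(x))$ [17, Theorems 6.2 and 7.3]. For one user, the tail function is a mixture of exponentials, so its Laplace transform is a Stieltjes function. By Eq (3), the same is true of the Laplace transform of her measure $dV$. It is then also true of the average $f$ of these transforms over users, which is the transform of $dV_\pi$.

Represent $1/(xf(x))$ by a pair $(b,\nu)$. As $x\to\infty$, $f(x)$ tends to $V_\pi(0)>0$, which forces $b=0$ and $\nu([0,\infty))=1/V_\pi(0)$. Thus $h(z)=\int e^{-\lambda z}\nu(d\lambda)$ is a tail function. By Eq (3), its renewal curve has the transform $f$ and so equals $V_\pi$.

Theorem 3.1 therefore applies, though we do not claim that $\rho$ is optimal within this smaller class. By contrast, the index $P(C=1)+\epsilon P(\Delta\le\tau)$ of [22] has no constant guarantee for the objective in Eq (1), even with known parameters. Take two items with click probabilities $1/2$ and $1/4$ and return rates $10/\tau$ and $\Lambda$. The index prefers the first item for every $\epsilon\in[0,1]$, while the clicks of the second grow without bound in $\Lambda$.

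### 4.3 Beyond renewal curves

Suppose only that every $V_\pi$ is subadditive, so that no interval of a user's life yields more expected clicks than an equally long initial interval. This allows memory effects such as boredom. It also allows hidden personal parameters with arbitrary return times, since averages of renewal curves are subadditive.

**Theorem 4.2.** *Let $\ell=0$. If every $V_\pi$ is subadditive, some agent achieves*

$$\mathrm{ALG}\ge\tfrac12\mathrm{OPT}-O\Big(\sigma n\,(|\Pi|^2/n)^{1/7}\Big).$$

*The constant $1/2$ cannot be increased.*

*Proof.* Run Algorithm 1 with the score $\hat V_\pi(\min\{w,s\})$. Given the test data, a user who arrives at $t\ge3\delta$ yields at least $V_{\pi^*}(\min\{w,s\})-2e$ expected clicks. Eq (13) and (17) give the guarantee.

For the converse, fix an integer $J\ge2$. Give each of $K$ items an independent level $d_a\in\{1,\dots,J\}$ with $P(d_a\ge j)=J^{1-j}$. A user whose first item is $a$ visits and clicks at ages $0,1/J,\dots,(d_a-1)/J$, whatever she is shown later, and then leaves. Let $\Pi$ consist of the constant policies. Their curves $\min\{d_a,\lfloor Js\rfloor+1\}$ are subadditive.

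At time $t$, the history depends on the levels only through the values $\min\{d_a,\lfloor Jt\rfloor+1\}$. Given these values, the chosen item has a level above $\lfloor Jt\rfloor+1$ with probability at most $1/J$. A user who arrives at time $t$ thus yields at most $J\min\{t,1-t\}+2$ expected clicks. Averaged over the levels, ALG is at most $n(J/4+2)$.

Choose $K$ so large that some item has level $J$ with probability at least $1-1/J$. The average of OPT is then at least $(J-1)(n-1)/2$. Letting $n\to\infty$ and then $J\to\infty$ drives the ratio of these two bounds to $1/2$. □

Some restriction on the curves is necessary. In the instance of Theorem 3.4 with $\ell=0$, let each return bring an arbitrarily large burst of clicks. The attainable fraction then approaches $1/K$, which is what random guessing achieves.

## 5 CONCLUSION

When departures are silent and return times are unrestricted, long-term engagement cannot be learned with vanishing regret, however large the population. We have shown that the fraction which can be learned is exactly $2T/(3T-L)$, and that it is attained by crediting only the gap lengths the agent has had time to observe. The renewal structure of returns raises the guarantee without a pilot phase from one half to two thirds.

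Three questions remain open. At $L=0$, our results place the optimal ratio against switching strategies between $1/2$ and $2/3$ without determining it. The same interval remains for hidden personal parameters combined with arbitrary return times. Finally, we have not shown that the exponents $1/7$ and $1/3$ in the error terms are optimal.

## REFERENCES

[1] A. Agarwal, N. Usunier, A. Lazaric, and M. Nickel. 2024. System-2 Recommenders: Disentangling Utility and Engagement in Recommendation Systems via Temporal Point-Processes. In *FAccT*.

[2] S. Athey, R. Chetty, G. W. Imbens, and H. Kang. 2019. The Surrogate Index: Combining Short-Term Proxies to Estimate Long-Term Treatment Effects More Rapidly and Precisely. NBER Working Paper 26463.

[3] O. Ben-Porat, L. Cohen, L. Leqi, Z. C. Lipton, and Y. Mansour. 2022. Modeling Attrition in Recommender Systems with Departing Bandits. In *AAAI*.

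[4] S. Boucheron, G. Lugosi, and P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.

[5] H. J. Brown and Y. Grabovsky. 2024. On Feasibility of Extrapolation of Completely Monotone Functions. arXiv:2401.15178.

[6] E. Calvano, N. Haghtalab, E. Vitercik, and E. Zhao. 2024. Algorithmic Content Selection and the Impact of User Disengagement. arXiv:2410.13108.

[7] S. Cayci, A. Eryilmaz, and R. Srikant. 2020. Budget-Constrained Bandits over General Cost and Reward Distributions. In *AISTATS*.

[8] N. Du, Y. Wang, N. He, J. Sun, and L. Song. 2015. Time-Sensitive Recommendation From Recurrent User Activities. In *NIPS*.

[9] K. B. Erickson. 1973. The Strong Law of Large Numbers When the Mean Is Undefined. *Transactions of the AMS* 185, 371–381.

[10] A. György, L. Kocsis, I. Szabó, and Cs. Szepesvári. 2007. Continuous Time Associative Bandit Problems. In *IJCAI*.

[11] Y. Jin, Z. Yang, and Z. Wang. 2021. Is Pessimism Provably Efficient for Offline RL? In *ICML*.

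[12] J. F. C. Kingman. 1972. *Regenerative Phenomena*. Wiley.

[13] T. Lancewicki, S. Segal, T. Koren, and Y. Mansour. 2021. Stochastic Multi-Armed Bandits with Unrestricted Delay Distributions. In *ICML*.

[14] L. Li, W. Chu, J. Langford, and X. Wang. 2011. Unbiased Offline Evaluation of Contextual-bandit-based News Article Recommendation Algorithms. In *WSDM*.

[15] A. G. Manegueu, C. Vernade, A. Carpentier, and M. Valko. 2020. Stochastic Bandits with Arm-Dependent Delays. In *ICML*.

[16] P. Massart. 1990. The Tight Constant in the Dvoretzky–Kiefer–Wolfowitz Inequality. *Annals of Probability* 18, 1269–1283.

[17] R. L. Schilling, R. Song, and Z. Vondraček. 2012. *Bernstein Functions: Theory and Applications* (2nd ed.). De Gruyter.

[18] L. Sigerson, T. Cunningham, W. Chou, et al. 2026. Evaluating for the Long Term: Learnings from Industry. arXiv:2608.08043.

[19] A. Tran, A. Bibaut, and N. Kallus. 2023. Inferring the Long-Term Causal Effects of Long-Term Treatments from Short-Term Experiments. arXiv:2311.08527.

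[20] A. Vázquez, J. G. Oliveira, Z. Dezsö, K.-I. Goh, I. Kondor, and A.-L. Barabási. 2006. Modeling Bursts and Heavy Tails in Human Dynamics. *Physical Review E* 73, 036127.

[21] R. Vershynin. 2018. *High-Dimensional Probability*. Cambridge University Press.

[22] Q. Wu, H. Wang, L. Hong, and Y. Shi. 2017. Returning is Believing: Optimizing Long-term User Engagement in Recommender Systems. In *CIKM*.

[23] Z. Yang, X. Liu, and L. Ying. 2022. Exploration, Exploitation, and Engagement in Multi-Armed Bandits with Abandonment. arXiv:2205.13566.

[24] K. W. Zhang, T. Baldwin-McDonald, K. Ciosek, L. Maystre, and D. Russo. 2026. Impatient Bandits: Optimizing for the Long-Term Without Delay. *JMLR* 27.
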